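\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\ri}{\mathrm{ri}\,}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Optimal linear convergence of random dual coordinate incremental\\ aggregated gradient methods with delay compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dual of minimizing $\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx)$ when one random dual block is updated at a time and the gradients of the conjugates $f_i^*$ arrive late. Zhang, Dai and Guo proved linear convergence in this setting under a bounded error bound, assuming bounded iterates. Their complexity is at least of order $|J|(\tau+1)\kappa\log(1/\epsilon)$, where $\tau$ is the largest delay and $\kappa$ is the dual condition number. We add a linear correction to the stale gradients, restart periodically, and obtain
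$$
O\Big(\Big[\sum_{j\in J}\big(1+\sqrt{L_j/\sigma}\big)+\max_{i\in I}(\tau_i+1)\big(1+\sqrt{\min\{Q_i,\kappa\}}\big)\Big]\log\frac1\epsilon\Big).
$$
Here $\sigma$ is the growth constant, $L_j$ is a block Lipschitz constant, and $\tau_i$ and $Q_i\in[1,\infty]$ are the delay and the condition number of $f_i$ alone. No parameter depends on the delays, and one comparison of objective values per restart removes the boundedness assumption. For smooth $f_i$ the delay term is bounded independently of the linear maps, so it can be far below the black-box limit $\tau\sqrt\kappa$. The time, the number of calls to each $f_i^*$, and the number of updates of each block are simultaneously optimal among zero-respecting methods, up to absolute constants.
\end{abstract}

\section{Introduction}
Many models in signal processing, learning and resource allocation take the form
\begin{equation}\label{p}
\Min_{x\in\cE_1} f(x)+g(\cA x)=\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx),\qquad \cA_jx=\sum_{i\in I}\cA_{ji}x_i,
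\end{equation}
with strongly convex $f_i$, convex $g_j$ and linear maps $\cA_{ji}$. The Fenchel--Rockafellar dual
\begin{equation}\label{d}
\Min_{y\in\cE_2} D(y):=\sum_{i\in I}f_i^*\Big(-\sum_{j\in J}\cA_{ji}^*y_j\Big)+\sum_{j\in J}g_j^*(y_j)
\end{equation}
consists of a smooth finite sum and a block separable term. For large $I$ and $J$, Zhang, Dai and Guo \cite{ZDG} introduced the random dual coordinate incremental aggregated gradient (RDCIAG) method, which updates one random block $y_j$ from component gradients that are up to $\tau$ iterations old. Their main theorem assumes that all the random iterates lie in a fixed ball on which $D$ grows quadratically with constant $\sigma$. Let $L$ be the Lipschitz constant of the smooth part defined in Section 2, and let $\kappa=L/\sigma$. Their bound on the number of iterations for relative accuracy $\epsilon$ is at least of order $|J|(\tau+1)\kappa\log(1/\epsilon)$.

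Better bounds are known for parts of this problem. Without delays, restarted accelerated coordinate methods achieve square-root dependence on the condition number under quadratic growth \cite{FQ,LL,NF}. With full proximal steps, the proximal incremental aggregated gradient method has complexity proportional to the delay times its condition number \cite{FJ}. Asynchronous coordinate methods keep their serial rate when the delay is small enough, both for composite problems \cite{CCT} and, with acceleration, for smooth ones \cite{HFY}. For general delays the benchmark is the lower bound $\Omega((\tau+1)\sqrt\kappa\log(1/\epsilon))$ of \cite{ASS} for methods that move in the span of delayed gradients. On smooth strongly convex problems it is attained by waiting for each gradient and, up to logarithms, by the non-idling method of \cite{DREAM}.

A second line of work lowers the number of calls to an expensive oracle. Such separation results cover two smooth terms \cite{LO}, consensus constraints with dual gradients \cite{SBBLM} and, up to logarithms, two terms of which one is accessed by coordinates \cite{Iv}. The recursive method of \cite{KB} treats $n$ terms at the price of a factor $6^n$. Blocks with different update periods appear in \cite{ZJ}, and simultaneous per-block counts for smooth, strongly convex--concave saddle problems appear in \cite{Ng}. We know of no such result for \eqref{d} with delayed components, random proximal blocks and only an error bound.

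In this paper we determine the complexity of that setting. The starting observation is that only the nonlinear maps $\nabla f_i^*$ are late. The processor that updates $y$ can keep $\cA^*y$ current and use it to correct the stale gradients. The resulting compensated RDCIAG method needs $O(\Lambda\log(1/\epsilon))$ time slots, idle slots included, where
\begin{equation}\label{Lambda}
\Lambda:=\sum_{j\in J}\big(1+\sqrt{L_j/\sigma}\big)+\max_{i\in I}(\tau_i+1)\big(1+\sqrt{\kappa_i}\big),\qquad \kappa_i:=\min\{Q_i,\kappa\}.
\end{equation}
Here $Q_i$ is the condition number of $f_i$, and $Q_i=\infty$ is allowed. This improves on the results above in four ways.
\begin{itemize}
\item[(a)] On the whole problem class of \cite{ZDG} we have $\Lambda\le(|J|+\tau+1)(1+\sqrt\kappa)$. Neither bounded iterates nor a known delay bound is required.
\item[(b)] For smooth components, the delay $\tau_i$ multiplies at most $\sqrt{Q_i}$, however badly $\cA$ is conditioned. On some instances our bound is $(\sqrt{|J|\kappa}+\tau)\log(1/\epsilon)$, while uncompensated methods need order $\tau\sqrt\kappa\log(1/\epsilon)$.
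\item[(c)] In the same run, $\nabla f_i^*$ is evaluated $O((1+\sqrt{\kappa_i})\log(1/\epsilon))$ times, and block $j$ is updated $O((1+\sqrt{L_j/\sigma})\log(1/\epsilon))$ times on average. The constants do not depend on $|I|$ or $|J|$. We prove matching lower bounds for these counts and for \eqref{Lambda}.
\item[(d)] The analysis covers H\"olderian error bounds. For smooth $f_i$ the delay term remains logarithmic in $1/\epsilon$ even when no error bound holds.
\end{itemize}
Acceleration and H\"olderian bounds were both left open in \cite{ZDG}. The correction costs one product with $\cA_j^*$ and $O(\dim\cE_1)$ arithmetic operations per block update. For dense data this is the order of the product $\cA_jx$ that appears in each RDCIAG update.

Section 2 fixes the assumptions and extends bounded error bounds to level sets. Section 3 describes the method, and Section 4 proves the upper and lower bounds. Sections 5 and 6 contain examples and conclusions. Auxiliary proofs are collected in the appendix.

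\section{Preliminaries and preliminary results}
The spaces $\cE_1=\bigoplus_{i\in I}\cE_{1,i}$ and $\cE_2=\bigoplus_{j\in J}\cE_{2,j}$ are Euclidean, and $U_j:\cE_{2,j}\to\cE_2$ is the natural embedding. We write $d(\cdot,C)$ for the distance to a closed convex set $C$ and $\cP_C$ for the projection onto it. As usual, $\prox_{\alpha\psi}(v)=\arg\min_w\{\psi(w)+\frac1{2\alpha}\|w-v\|^2\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
All $f_i$ and $g_j$ are proper, closed and convex, and $f_i$ is strongly convex with modulus $\mu_i>0$. Moreover, one of the following holds:
\begin{itemize}
\item[(i)] $0\in\ri(\dom g-\cA\,\dom f)$;
\item[(ii)] $g$ is polyhedral and $\dom g\cap\cA(\ri\dom f)\ne\emptyset$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite{ZDG}. Their third alternative, in which $f$ is polyhedral too, reduces to (ii), because a strongly convex polyhedral function has a one-point domain. By Fenchel--Rockafellar duality \cite[Theorem 15.23, Fact 15.25, Theorem 19.1]{BC}, problem \eqref{p} has a unique solution $\bar x$ and the dual solution set $\cY$ is nonempty. In addition, the map $x(y):=\nabla f^*(-\cA^*y)$ equals $\bar x$ on $\cY$. We put $\Delta(y):=D(y)-\min D$.

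It is convenient to rescale the components. Define
$$
K_iy:=-\frac1{\sqrt{\mu_i}}\sum_{j\in J}\cA_{ji}^*y_j,\qquad \phi_i(u):=f_i^*(\sqrt{\mu_i}\,u),\qquad G(y):=\sum_{j\in J}g_j^*(y_j),
$$
and $Ky:=(K_iy)_{i\in I}$. Then $D(y)=\sum_i\phi_i(K_iy)+G(y)$, and each $\phi_i$ is convex with a $1$-Lipschitz gradient. Fix positive constants such that
$$
\|KU_j\|^2\le L_j,\qquad \|K\|^2\le L,\qquad \max_jL_j\le L\le\sum_jL_j.
$$
Let $Q_i\in[1,\infty]$ be such that $f_i$ has a $Q_i\mu_i$-Lipschitz gradient on $\cE_{1,i}$. The value $Q_i=\infty$ imposes no condition. In all cases $\phi_i$ is strongly convex with modulus $1/Q_i\ge0$.

\begin{lemma}\label{gap}
For all $y\in\dom G$ and $\bar y\in\cY$,
$$
\sum_{i\in I}\frac{\|K_i(y-\bar y)\|^2}{Q_i}\le2\Delta(y),\qquad \sum_{i\in I}\mu_i\|x_i(y)-\bar x_i\|^2\le2\Delta(y).
$$
\end{lemma}
\begin{proof}
Optimality gives $-\sum_iK_i^*\nabla\phi_i(K_i\bar y)\in\partial G(\bar y)$. Hence
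$$
\Delta(y)\ge\sum_i\big[\phi_i(K_iy)-\phi_i(K_i\bar y)-\langle\nabla\phi_i(K_i\bar y),K_i(y-\bar y)\rangle\big].
$$
By strong convexity, the $i$th bracket is at least $\|K_i(y-\bar y)\|^2/(2Q_i)$. By convexity and smoothness, it is also at least $\frac12\|\nabla\phi_i(K_iy)-\nabla\phi_i(K_i\bar y)\|^2=\frac{\mu_i}2\|x_i(y)-\bar x_i\|^2$.
\end{proof}

\subsection{Bounded error bound conditions}
Let $\theta\in[0,1/2]$. We say that $D$ has a \emph{bounded error bound with exponent $\theta$} if for every bounded subset of $\dom G$ there is $H>0$ such that
\begin{equation}\label{EB}
d(y,\cY)\le H\Delta(y)^\theta
\end{equation}
on that subset. For $\theta=0$, with $0^0=1$, this always holds. For $\theta=1/2$ and $\sigma=2/H^2$ it is the \emph{bounded quadratic growth condition} used in \cite{ZDG},
\begin{equation}\label{QG}
\Delta(y)\ge\frac\sigma2d^2(y,\cY).
\end{equation}
Two sufficient conditions for the latter are recorded in \cite[Section 2.1]{ZDG}. One is that all $\partial f_i$ and $\partial g_j$ are polyhedral multifunctions. The other is that all $Q_i$ are finite and $g$ is polyhedral.

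The level sets of $D$ may be unbounded. Assumption \ref{ass} nevertheless allows us to pass from bounded sets to level sets.

\begin{proposition}\label{level}
Suppose that $D$ has a bounded error bound with exponent $\theta$, and let $y^0\in\dom G$. Then \eqref{EB} holds with a single constant $H$ on $\{y:D(y)\le D(y^0)\}$.
\end{proposition}

\section{The proposed algorithm}
We measure time in slots. In each slot, three things happen in order.
\begin{enumerate}
\item Requests for component gradients are sent.
\item The answers that are due arrive, each labelled with its request.
\item At most one block $j$ is updated, using at most one call to each of $\cA_j$, $\prox_{\alpha g_j^*}$ and $\cA_j^*$, in this order.
\end{enumerate}
Component $i$ has \emph{delay at most $\tau_i$} if a request sent in slot $t$ is answered by slot $t+\tau_i$. We put $\tau=\max_i\tau_i$. The actual delays may vary arbitrarily and may depend on the sampled blocks.

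\subsection{Warm-up: the RDCIAG method}
One iteration of RDCIAG occupies one slot. It draws $j$ uniformly from $J$ and changes only that block:
\begin{equation}\label{rdciag}
x_i^k=x_i(y^{k-\tau_k^i})\quad(i\in I),\qquad y_j^{k+1}=\prox_{\alpha g_j^*}(y_j^k+\alpha\cA_jx^k),
\end{equation}
where $0\le\tau_k^i\le\min\{k,\tau\}$. Theorem 4.1 of \cite{ZDG} gives the contraction factor $1-\frac{\alpha\sigma}{|J|(1+\alpha\sigma)}$. Its stepsize condition implies $\alpha\le1/(2(\tau+1)|I|\ell_{\max})$, where the constant $\ell_{\max}$ of that paper is at least $\max_i\|K_i\|^2$. Since $\|K\|^2\le\sum_i\|K_i\|^2$, we get $\alpha\le1/(2(\tau+1)\|K\|^2)$. This gives the complexity quoted in the introduction, with $L=\|K\|^2$.

The boundedness assumption of that theorem is redundant, even for the unmodified method.

\begin{proposition}\label{old}
If $y^0\in\dom G$ and $(2\tau+1)\alpha\max_j\|KU_j\|^2\le2$, then the iterates \eqref{rdciag} satisfy $D(y^k)\le D(y^0)$ for all choices of blocks and delays. Under bounded quadratic growth, \eqref{QG} therefore holds at all iterates with one deterministic $\sigma>0$.
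\end{proposition}

The proposition covers every stepsize allowed in \cite{ZDG}, where boundedness serves only to obtain \eqref{QG} along the iterates. To reach \eqref{Lambda}, however, the method itself must change; see Theorem \ref{lower}(iv).

\subsection{The compensated RDCIAG method}
The method runs in stages of $N$ iterations. Its parameters are real numbers $N_j\ge1$ with $\sum_jN_j=N$, and positive divisors $P_i$ of $N$. In one stage, block $j$ is updated $N_j$ times on average and component $i$ is evaluated $P_i$ times. Set
$$
p_j:=\frac{N_j}N,\qquad \alpha_j:=\frac{N_j}{12L_j},\qquad T_i:=\frac N{P_i}.
$$
Component $i$ divides the stage into $P_i$ periods of length $T_i$. In period $t$ it supplies one gradient, taken at a point $v_{i,t}$ that was chosen a full period earlier.

\medskip\noindent\textbf{One stage.} The input is $y\in\dom G$, together with $Ky$ and all $\nabla\phi_i(K_iy)$. Put $z^0=y$ and $c_{i,0}=v_{i,0}=K_iy$. For $k=0,\dots,N-1$, perform the steps below. In Steps 1 and 2, for each $i$, write $k=tT_i+l$ with $0\le l<T_i$.

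\smallskip\noindent\emph{Step 1 (request).} If $l=0$ and $t+1<P_i$, request $\nabla\phi_i$ at
\begin{equation}\label{query}
v_{i,t+1}=\frac{NK_iy+\sum_{q<k}K_i\hat z^q+2T_ic_{i,t}}{N+k+2T_i}.
\end{equation}
\emph{Step 2 (compensation).} Set
\begin{equation}\label{comp}
e_i^k=\frac{K_iz^k-c_{i,t}+\sum_{q=k-l}^{k-1}(K_i\hat z^q-c_{i,t})}{T_i+l+1},\qquad
r_i^k=\nabla\phi_i(v_{i,t})+\frac{12}{P_i}e_i^k.
\end{equation}
If $l=T_i-1$, also set $c_{i,t+1}=c_{i,t}+\frac1{2T_i}\sum_{q=k-l}^ke_i^q$.

\smallskip\noindent\emph{Step 3 (block update).} Draw $j$ with probability $p_j$, independently of all earlier draws. Leave the other blocks unchanged and set
\begin{equation}\label{block}
z_j^{k+1}=\prox_{\alpha_jg_j^*}\big(z_j^k-\alpha_j(K^*r^k)_j\big),\qquad \hat z^k=z^k+\frac{z^{k+1}-z^k}{p_j}.
\end{equation}
The output of the stage is
$$
y^+=\frac12y+\frac1{2N}\sum_{k=0}^{N-1}\hat z^k,
$$
and the stage ends by obtaining all $\nabla\phi_i(K_iy^+)$.

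\medskip\noindent\textbf{Scheduling and restarts.} Iteration $k$ runs in the first slot after iteration $k-1$ at whose start all the gradients in \eqref{comp} have arrived. Stage $s$ starts from $y^s$.
\begin{itemize}
\item The \emph{plain version} sets $y^{s+1}=y^+$. It uses the same oracles as RDCIAG.
\item The \emph{monotone version} sets $y^{s+1}=y^+$ if $D(y^+)\le D(y^s)$, and $y^{s+1}=y^s$ otherwise. For this test the last request also returns $\phi_i(K_iy^+)$, and we charge one slot for each value $g_j^*(y_j^+)$.
\end{itemize}
The primal iterate is $x^s:=x(y^s)$.

Update \eqref{block} has the form \eqref{rdciag}, with $r_i^k/\sqrt{\mu_i}$ in place of $x_i^k$. The center $c_{i,t}$ is a forecast of $K_i\hat z^k$, and $e_i^k$ pulls the iterates back when they drift from that forecast. Only a fixed number of running sums is stored for each component. They are all maintained from the single product $KU_j(z_j^{k+1}-z_j^k)$.

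Several ingredients are borrowed. The extrapolated point $\hat z^k$ and the treatment of $G$ come from accelerated coordinate descent \cite{FR,QR}, square-root sampling comes from \cite{AQRY}, and monotone restarts come from \cite{FQ}. Freezing an expensive gradient while penalizing the distance to a center is the idea of gradient sliding \cite{LO}, and block-dependent periods are used in \cite{ZJ}. Look-ahead queries appear in \cite{FHL,DREAM}, and a Hessian-based correction of stale gradients appears in \cite{Zheng}. What we add is the correction \eqref{comp} and its pathwise estimate, Lemma \ref{one}. That estimate can be summed over any number of components with different periods without loss.

\section{Convergence analysis}
As in \cite{ZDG}, the analysis rests on one lemma about delays and one about descent. The first concerns a single component and holds on every sample path.

\begin{lemma}[\textbf{Pillar one: compensation lemma}]\label{one}
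For every $i\in I$ and $u\in\cE_{1,i}$, one stage satisfies
\begin{align*}
2N\phi_i(K_iy^+)\le{}&N\phi_i(K_iy)+N\phi_i(u)+\frac{12T_i^2}N\|K_iy-u\|^2\\
&+\sum_{k=0}^{N-1}\Big(\langle r_i^k,K_i\hat z^k-u\rangle+\frac6N\|K_i(\hat z^k-z^k)\|^2\Big).
\end{align*}
\end{lemma}
\begin{proof}
We drop the index $i$ from $\phi,T,P,c,v,e,r$. Put $u^0=K_iy$, $\hat u^k=K_i\hat z^k$ and $\delta^k=K_i(\hat z^k-z^k)$. Let $\Pi_t=\{tT,\dots,(t+1)T-1\}$ and $B_t=\sum_{k\in\Pi_t}(\hat u^k-c_t)$.

\textbf{Step 1: the error caused by the stale gradient.} Let $M_t=N+tT$ and
$$
\bar u_t=\frac1{M_t}\Big(Nu^0+\sum_{k<tT}\hat u^k\Big).
$$
Then $\bar u_0=u^0$ and $\bar u_P=K_iy^+$. Let $\ell_t$ be the linearization of $\phi$ at $v_t$, so that $\ell_t\le\phi\le\ell_t+\frac12\|\cdot-v_t\|^2$. Since $\ell_t$ is affine,
$$
M_{t+1}\ell_t(\bar u_{t+1})=M_t\ell_t(\bar u_t)+\sum_{k\in\Pi_t}\ell_t(\hat u^k)
\le M_t\phi(\bar u_t)+T\phi(u)+\sum_{k\in\Pi_t}\langle\nabla\phi(v_t),\hat u^k-u\rangle.
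$$
Using the upper bound on $\phi(\bar u_{t+1})$ and summing over $t$, we obtain
\begin{equation}\label{s1}
2N\phi(\bar u_P)\le N\phi(u^0)+N\phi(u)+\sum_{t=0}^{P-1}\sum_{k\in\Pi_t}\langle\nabla\phi(v_t),\hat u^k-u\rangle+R,
\end{equation}
where $R=\sum_{t=0}^{P-1}\frac{M_{t+1}}2\|\bar u_{t+1}-v_t\|^2$.

We have $M_{t+1}\bar u_{t+1}=M_t\bar u_t+Tc_t+B_t$. For $t\ge1$, \eqref{query} reads $M_{t+1}v_t=M_{t-1}\bar u_{t-1}+2Tc_{t-1}$. Therefore
$$
M_{t+1}(\bar u_{t+1}-v_t)=B_{t-1}+B_t+T(c_t-c_{t-1}).
$$
This also holds for $t=0$ if we set $B_{-1}=0$ and $c_{-1}=c_0$. As $M_{t+1}\ge N$, it follows that
\begin{equation}\label{s2}
R\le\frac3N\sum_{t=0}^{P-1}\|B_t\|^2+\frac{3T^2}{2N}\sum_{t=0}^{P-1}\|c_{t+1}-c_t\|^2.
\end{equation}

\textbf{Step 2: the gain from the correction.} Fix $t$. For $0\le l\le T$ let $b_l=\sum_{q=tT}^{tT+l-1}(\hat u^q-c_t)$, so that $b_0=0$ and $b_T=B_t$. Take $k=tT+l\in\Pi_t$ and $n=T+l$. By \eqref{comp}, $\delta^k=b_{l+1}-(n+1)e^k$. Expanding $\|\delta^k\|^2$ gives the identity below, and Young's inequality gives the bound next to it:
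$$
\langle e^k,b_{l+1}\rangle=\frac{\|b_{l+1}\|^2-\|\delta^k\|^2}{2(n+1)}+\frac{n+1}2\|e^k\|^2,\qquad
\langle e^k,b_l\rangle\le\frac{\|b_l\|^2}{2n}+\frac n2\|e^k\|^2.
$$
Subtract the second from the first and sum over $l$. Since $b_{l+1}-b_l=\hat u^k-c_t$,
\begin{equation}\label{s3}
\sum_{k\in\Pi_t}\langle e^k,\hat u^k-c_t\rangle\ge\frac{\|B_t\|^2}{4T}+\frac12\sum_{k\in\Pi_t}\|e^k\|^2-\frac1{2T}\sum_{k\in\Pi_t}\|\delta^k\|^2.
\end{equation}
The update of the center says that $\sum_{k\in\Pi_t}e^k=2T(c_{t+1}-c_t)$. The Cauchy--Schwarz inequality then gives $\frac12\sum_{k\in\Pi_t}\|e^k\|^2\ge2T\|c_{t+1}-c_t\|^2$. The same relation gives
$$
\sum_{k\in\Pi_t}\langle e^k,c_t-u\rangle=T\big(\|c_{t+1}-u\|^2-\|c_t-u\|^2-\|c_{t+1}-c_t\|^2\big).
$$

\textbf{Step 3: comparison.} Add the last identity to \eqref{s3}, sum over $t$, and multiply by $12/P=12T/N$. With $c_0=u^0$ this yields
$$
\frac{12}P\sum_{k}\langle e^k,\hat u^k-u\rangle+\frac{12T^2}N\|u^0-u\|^2+\frac6N\sum_k\|\delta^k\|^2
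\ge\frac3N\sum_t\|B_t\|^2+\frac{12T^2}N\sum_t\|c_{t+1}-c_t\|^2.
$$
By \eqref{s2}, the right side is at least $R$. Substituting into \eqref{s1} and recalling the definition of $r^k$ proves the lemma.
\end{proof}

In the second lemma, every block and every component contributes a separate error term.

\begin{lemma}[\textbf{Pillar two: descent over one stage}]\label{two}
For all $y,w\in\dom G$, the output of a stage started at $y$ lies in $\dom G$ and satisfies
\begin{equation}\label{descent}
\EE D(y^+)\le\frac{D(y)+D(w)}2+3\sum_{j\in J}\frac{L_j\|y_j-w_j\|^2}{N_j^2}+6\sum_{i\in I}\frac{\|K_i(y-w)\|^2}{P_i^2}.
\end{equation}
\end{lemma}
\begin{proof}
The identity $\hat z_j^k=z_j^k+(z_j^{k+1}-z_j^k)/p_j$ holds for every $j$, whether or not $j$ was drawn. Hence
$$
2Ny_j^+=\Big(N-\frac1{p_j}\Big)z_j^0+\sum_{k=0}^{N-1}z_j^k+\frac1{p_j}z_j^N.
$$
The coefficients sum to $2N$, and they are nonnegative because $N_j\ge1$. All $z^k$ lie in $\dom G$, so convexity gives
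$$
2NG(y^+)\le NG(y)+\sum_{k=0}^{N-1}\hat G_k,\qquad \hat G_k:=G(z^k)+\sum_j\frac{g_j^*(z_j^{k+1})-g_j^*(z_j^k)}{p_j}.
$$
Adding Lemma \ref{one} with $u=K_iw$ for all $i$, we obtain
\begin{equation}\label{sum}
2ND(y^+)\le ND(y)+ND(w)+\frac{12}N\sum_iT_i^2\|K_i(y-w)\|^2+\sum_{k=0}^{N-1}X_k,
\end{equation}
where
$$
X_k:=\langle K^*r^k,\hat z^k-w\rangle+\hat G_k-G(w)+\frac6N\|K(\hat z^k-z^k)\|^2.
$$

Let $\EE_k$ denote expectation conditional on the draws before iteration $k$. These draws determine $z^k$ and $r^k$, whatever the delays are. Define $\tilde z_j=\prox_{\alpha_jg_j^*}(z_j^k-\alpha_j(K^*r^k)_j)$ for all $j$. Then $\EE_k\hat z^k=\tilde z$, $\EE_k\hat G_k=G(\tilde z)$, and
$$
\frac6N\EE_k\|K(\hat z^k-z^k)\|^2\le\sum_j\frac{6L_j}{Np_j}\|\tilde z_j-z_j^k\|^2=\sum_j\frac{\|\tilde z_j-z_j^k\|^2}{2\alpha_j}.
$$
The optimality conditions of the proximal steps give
$$
\langle K^*r^k,\tilde z-w\rangle+G(\tilde z)-G(w)\le\sum_j\frac{\|z_j^k-w_j\|^2-\|\tilde z_j-w_j\|^2-\|\tilde z_j-z_j^k\|^2}{2\alpha_j}.
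$$
Consequently $\EE_kX_k\le V_k-\EE_kV_{k+1}$, where $V_k=\sum_j\|z_j^k-w_j\|^2/(2\alpha_jp_j)$. It follows that
$$
\EE\sum_kX_k\le V_0=6N\sum_j\frac{L_j\|y_j-w_j\|^2}{N_j^2}.
$$
Take expectations in \eqref{sum} and divide by $2N$.
\end{proof}

\subsection{The convergence result}
Given $\sigma>0$, recall that $\kappa_i=\min\{Q_i,L/\sigma\}$ and put $S=\sum_j(1+\sqrt{L_j/\sigma})$. Write $\lceil a\rceil_2$ for the least power of two that is at least $a$. The \emph{tuned parameters} are
\begin{equation}\label{tuned}
N=\lceil14S\rceil_2,\qquad N_j=\frac NS\big(1+\sqrt{L_j/\sigma}\big),\qquad P_i=\big\lceil14(1+\sqrt{\kappa_i})\big\rceil_2.
\end{equation}
Since $L\le\sum_jL_j$, we have $1+\sqrt{\kappa_i}\le S$, so $P_i$ divides $N$. The delays do not enter \eqref{tuned}.

\begin{theorem}\label{main}
Let $y^0\in\dom G$, and consider either of the following cases.
\begin{itemize}
\item The monotone version is used, bounded quadratic growth holds, and $\sigma$ is the constant on the initial level set given by Proposition \ref{level}.
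\item The plain version is used and, as in \cite{ZDG}, all $y^s$ lie in a set on which \eqref{QG} holds.
\end{itemize}
Then the following statements hold for arbitrary finite delays.
\begin{itemize}
\item[(i)] For any choice of the parameters $N,N_j,P_i$, let
$$
\omega:=\frac6\sigma\max_j\frac{L_j}{N_j^2}+24\max_i\frac{\kappa_i}{P_i^2},\qquad
\rho:=\min_{0\le\gamma\le1}\Big(1-\frac\gamma2+\omega\gamma^2\Big)<1.
$$
Then $\EE\Delta(y^s)\le\rho^s\Delta(y^0)$ for all $s$, and
$$
\EE d^2(y^s,\cY)\le\frac2\sigma\rho^s\Delta(y^0),\qquad \EE\sum_i\mu_i\|x_i^s-\bar x_i\|^2\le2\rho^s\Delta(y^0).
$$
\item[(ii)] A stage in which component $i$ has delay at most $\tau_i$, for each $i$, takes at most $2\max\{N,\max_i(\tau_i+1)P_i\}$ slots.
\item[(iii)] With the parameters \eqref{tuned}, $\rho\le2/3$. Each stage evaluates $\nabla f_i^*$ at most $28(1+\sqrt{\kappa_i})$ times and updates block $j$ at most $28(1+\sqrt{L_j/\sigma})$ times in expectation. If the delays are at most $\tau_i$, a stage takes at most $56\Lambda$ slots. Hence $\EE\Delta(y^s)\le\epsilon\Delta(y^0)$ after $O(\Lambda\log(1/\epsilon))$ slots, for every $\epsilon\in(0,1/2]$.
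\end{itemize}
\end{theorem}
\begin{proof}
(i) Condition on $y^s$ and let $h=y^s-\cP_\cY(y^s)$. Since $1/\kappa_i\le1/Q_i+\sigma/L$, Lemma \ref{gap} and $\|K\|^2\le L$ give
$$
\sum_i\frac{\|K_ih\|^2}{\kappa_i}\le2\Delta(y^s)+\sigma\|h\|^2.
$$
Apply Lemma \ref{two} with $w=y^s-\gamma h$, where $\gamma\in[0,1]$. By convexity, $\Delta(w)\le(1-\gamma)\Delta(y^s)$. The last two terms of \eqref{descent} add up to at most
$$
\gamma^2\Big(3\|h\|^2\max_j\frac{L_j}{N_j^2}+6\big(2\Delta(y^s)+\sigma\|h\|^2\big)\max_i\frac{\kappa_i}{P_i^2}\Big).
$$
In both versions $D(y^{s+1})\le D(y^+)$. Taking full expectations, we get
\begin{equation}\label{rec}
\EE\Delta(y^{s+1})\le\Big(1-\frac\gamma2\Big)\EE\Delta(y^s)+\omega\gamma^2\max\Big\{\EE\Delta(y^s),\ \frac\sigma2\EE d^2(y^s,\cY)\Big\}.
\end{equation}
So far $\sigma$ could be any positive number. In both cases of the theorem, \eqref{QG} holds at $y^s$, so the maximum equals $\EE\Delta(y^s)$. This proves the first estimate. The other two follow from \eqref{QG} and Lemma \ref{gap}.

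(ii) Let $\vartheta_k$ be the slot of iteration $k$, with $\vartheta_0=0$. Iteration $k\ge1$ needs a new answer from component $i$ only when $T_i$ divides $k$. That answer was requested in slot $\vartheta_{k-T_i}$. Thus
$$
\vartheta_k\le\max\Big\{\vartheta_{k-1}+1,\ \max_{i:\,T_i\mid k}\big(\vartheta_{k-T_i}+\tau_i+1\big)\Big\}.
$$
With $\beta=\max\{1,\max_i(\tau_i+1)/T_i\}$, induction gives $\vartheta_k\le\beta k$. The $N$ iterations therefore take at most $\beta N$ slots. The final requests and the values of the $g_j^*$ are handled concurrently, in at most $\max\{\tau+1,|J|\}\le\beta N$ further slots. Finally, $\beta N=\max\{N,\max_i(\tau_i+1)P_i\}$.

(iii) We have $N_j\ge14\sqrt{L_j/\sigma}$ and $P_i\ge14\sqrt{\kappa_i}$. Hence $\omega\le30/196<1/6$, and $\gamma=1$ gives $\rho\le2/3$. The counts follow from (ii) and $\lceil a\rceil_2<2a$. Computing the input of the first stage takes at most $|J|+\tau+1\le\Lambda$ slots.
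\end{proof}

Part (i) shows that linear convergence does not require knowledge of $\sigma$ or $Q_i$. These constants are needed only for the best rate. The recursion \eqref{rec} also handles weaker growth.

\begin{theorem}\label{holder}
Suppose that $D$ has a bounded error bound with exponent $\theta\in[0,1/2)$, and let $H$ be given by Proposition \ref{level}. Let $\epsilon_0\ge\Delta(y^0)$ be positive and put $\epsilon_s=(2/3)^s\epsilon_0$. Run the monotone version, using in stage $s$ the parameters \eqref{tuned} for $\sigma_s=2\epsilon_s^{1-2\theta}/H^2$. Then $\EE\Delta(y^s)\le\epsilon_s$ for all $s$. An expected gap $\epsilon\le\epsilon_0/2$ is reached within
$$
O\Big((|J|+\tau)\log\frac{\epsilon_0}\epsilon+\Big(\sum_j\sqrt{L_j}+(\tau+1)\sqrt L\Big)\frac H{\epsilon^{1/2-\theta}}\Big)
$$
slots. If all $Q_i$ are finite, it is also reached within
$$
O\Big(\Big(|J|+\max_i(\tau_i+1)\sqrt{Q_i}\Big)\log\frac{\epsilon_0}\epsilon+\frac{H\sum_j\sqrt{L_j}}{\epsilon^{1/2-\theta}}\Big)
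$$
slots. The implied constants depend only on $\theta$.
\end{theorem}
\begin{proof}
If $\EE\Delta(y^s)\le\epsilon_s$, then \eqref{EB} and Jensen's inequality give
$$
\frac{\sigma_s}2\EE d^2(y^s,\cY)\le\epsilon_s^{1-2\theta}\,\EE\big[\Delta(y^s)^{2\theta}\big]\le\epsilon_s.
$$
Now \eqref{rec} with $\gamma=1$ and $\omega<1/6$ yields $\EE\Delta(y^{s+1})\le\epsilon_{s+1}$. Stage $s$ takes at most $56\Lambda$ slots, with $\Lambda$ evaluated at $\sigma_s$. The numbers $\sigma_s^{-1/2}$ grow geometrically. Summing over $s$ with $\kappa_i\le L/\sigma_s$ gives the first bound, and summing with $\kappa_i\le Q_i$ gives the second.
\end{proof}

The case $\theta=0$ uses nothing beyond Assumption \ref{ass}.

\subsection{Matching lower bounds}
Fix orthonormal coordinates in all spaces. A coordinate becomes \emph{active} once it is nonzero in a received output of $\nabla f_i^*$, $\cA_j$, $\prox_{\alpha g_j^*}$ or $\cA_j^*$. Following \cite{CDHS}, we call a method \emph{zero-respecting} if its inputs to these maps, and its final output, vanish on all inactive coordinates. Such a method may randomize, choose blocks adaptively, read function values, and send many requests at once.

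We call a zero-respecting method \emph{uncompensated} if it applies $\cA_j$ only to vectors supported on coordinates that have been nonzero in received answers of the $\nabla f_i^*$. Started at $0$, our method is zero-respecting. RDCIAG is uncompensated, and so is any momentum variant that combines only delayed gradients and proximal steps.

\begin{theorem}\label{lower}
Let $\sigma>0$, $L_j\ge4\sigma$, $\max_jL_j\le L\le\sum_jL_j$ and $Q_i\in[4,\infty]$ be given, and let component $i$ have delay exactly $\tau_i$. Fix nonempty sets $I'\subseteq I$ and $J'\subseteq J$. Let $\epsilon\in(0,1/3)$ and $\ell=\frac18\log\frac1{3\epsilon}$. For each item below there is an instance of \eqref{p} with these constants and with \eqref{QG} valid on all of $\cE_2$, on which every zero-respecting method whose output satisfies $\EE\Delta(y)\le\epsilon\Delta(0)$ needs in expectation at least
\begin{itemize}
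\item[(i)] $\ell\sum_{j\in J'}\sqrt{L_j/\sigma}$ updates of the blocks in $J'$;
\item[(ii)] $\ell\sum_{i\in I'}\sqrt{\kappa_i}$ requests to the components in $I'$;
\item[(iii)] $\ell\max_i(\tau_i+1)\sqrt{\kappa_i}$ slots;
\item[(iv)] $(\tau+1)(\ell\sqrt\kappa-1)$ slots, if the method is uncompensated. In this instance $f=\frac12\|\cdot\|^2$.
\end{itemize}
\end{theorem}

Items (i) and (iii) give a worst-case time of at least $\ell\Lambda/3$. With one-element sets, (i) and (ii) match each individual count in Theorem \ref{main}. On the instance in (iv), our method can be run with $Q_i=1$. For $L_j=L/|J|$ it then needs $O((\sqrt{|J|\kappa}+\tau)\log(1/\epsilon))$ slots. For small $\epsilon$ this beats every uncompensated method by a factor of order $\min\{\tau/\sqrt{|J|},\sqrt\kappa\}$. There is no conflict with \cite{ASS}, whose model gives no undelayed access to $\cA$.

\section{Application examples}
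We revisit the three models considered in \cite{ZDG}. In each of them, bounded quadratic growth follows from the sufficient conditions in Section 2.1. All counts below omit the factor $\log(1/\epsilon)$.

\subsection{Best approximation problem}
Let $\Omega_0,\dots,\Omega_m$ be polyhedra with $\ri\Omega_0\cap\Omega_1\cap\dots\cap\Omega_m\ne\emptyset$. To project a point $v$ onto their intersection, take $|I|=1$, $f=\frac12\|\cdot-v\|^2+\delta_{\Omega_0}$, $g_j=\delta_{\Omega_j}$ and $\cA_j=\mathrm{Id}$, where $\delta_C$ is the indicator of $C$. Then $L_j=1$, $L=m$, and every $x^s$ lies in $\Omega_0$. The method uses $O(1+\sigma^{-1/2})$ projections onto each $\Omega_j$ on average, and $O(1+\sqrt{m/\sigma})$ projections onto $\Omega_0$. A restarted accelerated dual coordinate method projects onto $\Omega_0$ in each of its $O(m(1+\sigma^{-1/2}))$ iterations.

\subsection{Sparse optimization problem}
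Consider minimizing $\lambda\|x\|_1+\frac12\|x\|^2$ subject to a consistent system $Ax=b$, where $A\in\RR^{m\times n}$ has nonzero rows $a_j$. Use one component per variable and one block per equation. If the components are served cyclically, one per slot, then $\tau_i\le n-1$ and
$$
\Lambda\le m+n+\frac{\sum_j\|a_j\|+n\|A\|}{\sqrt\sigma}.
$$
If $|x_i|$ is replaced by its Huber smoothing with parameter $\eta$, then $Q_i=1+\lambda/\eta$. For the smoothed problem the delay term is at most $n(1+\sqrt{1+\lambda/\eta})$, for every matrix $A$.

\subsection{Network utility maximization}
Here $x_i$ is the rate of source $i$, restricted to a compact interval, and each link imposes a linear capacity constraint. Suppose that the problem is feasible and that the regularized negative utility of source $i$ has its second derivative in $[\mu_i,Q_i\mu_i]$ on the interval. Extend this function quadratically to $\RR$ to obtain $f_i$, and put both the capacities and the intervals into the polyhedral function $g$. A coordinator who knows the routes then consults source $i$ only $O(\sqrt{Q_i})$ times, whatever the size and topology of the network. Slow sources contribute $O(\max_i(\tau_i+1)\sqrt{Q_i})$ slots.

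\section{Conclusions}
For problem \eqref{d}, a linear correction of the stale gradients turns the product of the number of blocks, the delay and the condition number into the sum \eqref{Lambda}. With monotone restarts, no assumption on the trajectory is needed.

The result has three limits. The correction needs undelayed access to the linear maps, so it does not apply when the dual blocks are held by agents who see each other's values late. The optimal tuning uses $\sigma$ and the $Q_i$. The lower bounds concern the dual gap of zero-respecting methods in high dimension, and components of small dimension may allow faster methods.

\section{Appendix: The missing proofs}

\noindent\textbf{The proof of Proposition \ref{level}.}
We use the following fact. Let $\psi(u)=\sup_{\xi\in\Xi}\{\langle u,c(\xi)\rangle-\gamma(\xi)\}$, where $\gamma$ is finite-valued and $C=c(\Xi)$ is convex with $0\in\ri C$. Let $V=\operatorname{span}C$. Then there are $\eta>0$ and $\gamma_0\in\RR$ such that
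\begin{equation}\label{coer}
\psi(u)=\psi(\cP_Vu)\ge\eta\|\cP_Vu\|-\gamma_0.
\end{equation}
The equality holds because $C\subseteq V$. For the inequality, keep only finitely many $\xi$, chosen so that $c(\xi)$ runs through $0$ and small positive and negative multiples of an orthonormal basis of $V$. Below, $y$ ranges over the level set.

\emph{Case (i).} We have
$$
D(y)=\sup\{\langle y,v-\cA x\rangle-f(x)-g(v):\ x\in\dom f,\ v\in\dom g\}.
$$
Thus \eqref{coer} applies to $D$, with $C=\dom g-\cA\,\dom f$. The points $\cP_Vy$ form a bounded set, $\Delta(y)=\Delta(\cP_Vy)$, and $\cY+V^\perp=\cY$. Hence $d(y,\cY)=d(\cP_Vy,\cY)$, and the bounded error bound at $\cP_Vy$ gives the claim.

\emph{Case (ii).} Choose $x_0\in\ri\dom f$ with $\cA x_0\in\dom g$. Put $V=\operatorname{span}(\dom f-x_0)$ and
$$
a(u)=f^*(u)-\langle u,x_0\rangle,\qquad b(y)=G(y)-\langle y,\cA x_0\rangle,\qquad W=-\cP_V\cA^*.
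$$
The function $a$ is finite and convex, and it satisfies \eqref{coer}. The function $b$ is polyhedral and bounded below by $-g(\cA x_0)$. Moreover $D(y)=a(Wy)+b(y)$, so $Wy$ is bounded on the level set.

The sets $Z(u,\beta)=\{w:Ww=u,\ b(w)\le\beta\}$ are defined by linear systems with a common matrix. By Hoffman's bound \cite{Hof}, there is $C_0$ such that
\begin{equation}\label{hof}
d(w,Z(u,\beta))\le C_0\big(\|Ww-u\|+\max\{b(w)-\beta,0\}\big)
\end{equation}
whenever $w\in\dom b$ and $Z(u,\beta)\ne\emptyset$.

Apply \eqref{hof} to $y^0$ and $Z(Wy,b(y))$, a set that contains $y$. This gives a point $y'$, in a ball that does not depend on $y$, with $Wy'=Wy$ and $D(y')\le D(y)$. Let $\bar y=\cP_\cY(y')$. The bounded error bound gives $\|y'-\bar y\|\le C_1\Delta(y)^\theta$. Here and below, the constants do not depend on $y$. In particular, $\bar y$ stays in a bounded set and $\|Wy-W\bar y\|\le C_2\Delta(y)^\theta$. Since $a$ is Lipschitz on bounded sets and $\Delta(y)\le\Delta(y^0)$,
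$$
b(y)-b(\bar y)=\Delta(y)+a(W\bar y)-a(Wy)\le C_3\Delta(y)^\theta.
$$
Finally, $\bar y\in Z(W\bar y,b(\bar y))\subseteq\cY$. A second use of \eqref{hof} gives $d(y,\cY)\le C_0(C_2+C_3)\Delta(y)^\theta$. \qed

\bigskip\noindent\textbf{The proof of Proposition \ref{old}.}
Let $\delta^k=y^{k+1}-y^k$, with $\delta^k=0$ for $k<0$, and let $\xi_i^k=\nabla\phi_i(K_iy^{k-\tau_k^i})$. The optimality condition of the proximal step gives
$$
\langle\xi^k,K\delta^k\rangle+G(y^{k+1})-G(y^k)\le-\|\delta^k\|^2/\alpha.
$$
We also have $\|\nabla\phi_i(K_iy^k)-\xi_i^k\|\le\sum_{q=k-\tau}^{k-1}\|K_i\delta^q\|$. Smoothness of the $\phi_i$ and Young's inequality therefore yield
$$
D(y^{k+1})-D(y^k)\le-\frac{\|\delta^k\|^2}\alpha+\frac{\tau+1}2\|K\delta^k\|^2+\frac12\sum_{q=k-\tau}^{k-1}\|K\delta^q\|^2.
$$
When these inequalities are summed, each $\|K\delta^k\|^2$ has total coefficient at most $(2\tau+1)/2$. Since $\delta^k$ has only one nonzero block, $\|K\delta^k\|^2\le\max_j\|KU_j\|^2\|\delta^k\|^2$. Every partial sum is thus nonpositive. The last claim follows from Proposition \ref{level}. \qed

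\bigskip\noindent\textbf{The proof of Theorem \ref{lower}.}
We adapt Nesterov's tridiagonal quadratic \cite{Nes}, its block version \cite{LZ}, and the delay argument of \cite{ASS}.

\textbf{Step 1: chains.} For $Q\ge4$ let $q=(\sqrt Q-1)/(\sqrt Q+1)$. Choose a dimension $\nu\ge2$ with $q^{2\nu}\le\epsilon$ for all of the finitely many values of $Q$ used below. Define a symmetric tridiagonal matrix $H_Q$ by
$$
\langle H_Qw,w\rangle=\|w\|^2+\frac{Q-1}4\Big(\sum_{n=1}^{\nu-1}(w_n-w_{n+1})^2+(1-q)w_\nu^2\Big).
$$
Its eigenvalues lie in $[1,Q]$. Let $w^*=(q,q^2,\dots,q^\nu)$. Using $(Q-1)/4=q/(1-q)^2$, we find $H_Qw^*=\frac q{1-q}\mathbf e_1$, where $\mathbf e_1$ is the first unit vector.

Put $\chi_Q(w)=\frac12\langle H_Q(w-w^*),w-w^*\rangle$, so that $\chi_Q(0)=q^2/(2(1-q))$. If $w$ is supported on the first $n$ coordinates, then
\begin{equation}\label{chain}
\chi_Q(w)\ge\frac12\sum_{n<l\le\nu}q^{2l}\ge\frac{q^{2n}-q^{2\nu}}2\chi_Q(0)\ge\frac{e^{-8n/\sqrt Q}-\epsilon}2\chi_Q(0).
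\end{equation}
The last step uses $\log(1/q)\le2/(\sqrt Q-1)\le4/\sqrt Q$. By rescaling $w^*$ we may give $\chi_Q(0)$ any nonnegative value, and \eqref{chain} remains true.

In each instance below, $\Delta$ is a sum of positive multiples of such chains. Select some of them, with parameters $R_1,\dots,R_m$. Scale them so that the $a$th selected chain contributes $\sqrt{R_a}/\sum_b\sqrt{R_b}$ to $\Delta(0)$ and the other chains contribute $0$. Let $n_a$ be the largest active index in chain $a$ at termination. By \eqref{chain} and Jensen's inequality,
$$
\epsilon\ge\EE\Delta(y)\ge\frac12\Big[\exp\Big(-\frac{8\,\EE\sum_an_a}{\sum_a\sqrt{R_a}}\Big)-\epsilon\Big].
$$
Therefore
\begin{equation}\label{count}
\EE\sum_an_a\ge\ell\sum_a\sqrt{R_a}.
\end{equation}
In all instances $\mu_i=1$, $f$ is finite, and $g$ is the indicator of a point in the range of $\cA$. Thus Assumption \ref{ass}(ii) holds.

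\textbf{Step 2: item (i).} Let $f=\frac12\|\cdot\|^2$ and $\cE_{2,j}=\RR^\nu$. One component of $x$ consists of slices $x^{(j)}\in\RR^\nu$, $j\in J$, and the other components do not enter $\cA$. Take the Cholesky factorization $\sigma H_{L_j/\sigma}=C_jC_j^\top$, in which $C_j$ is invertible and lower bidiagonal. Let $\cA_jx=C_jx^{(j)}$, and let $g_j$ be the indicator of the point $-\sigma H_{L_j/\sigma}w_j^*$, where $w_j^*$ is the scaled minimizer of chain $j$.

Then $\Delta(y)=\sigma\sum_j\chi_{L_j/\sigma}(y_j)$, and the required bounds on $K$ and \eqref{QG} hold. The map $\nabla f^*$ is the identity, the proximal map adds a multiple of $\mathbf e_1$, and $C_j^\top$ does not increase the largest nonzero index. So the largest active index in the pair $(x^{(j)},y_j)$ is at most the number of updates of block $j$. Apply \eqref{count} to the chains in $J'$.

\textbf{Step 3: items (ii) and (iii).} Let $a_j=(LL_j/\sum_lL_l)^{1/2}$, so that $a_j^2\le L_j$ and $\sum_ja_j^2=L$. Take $\cE_{1,i}=\RR^\nu$, $\cE_{2,j}=\cE_1$, $\cA_j=-a_j\mathrm{Id}$, $g_j=\delta_{\{0\}}$ and $f_i^*=\chi_{\kappa_i}/\kappa_i$. The Hessian of $f_i$ has its eigenvalues in $[1,\kappa_i]$. We have $Ky=\sum_ja_jy_j$ and $KK^*=L\,\mathrm{Id}$. Hence
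$$
\Delta(y)=\sum_i\frac{\chi_{\kappa_i}(K_iy)}{\kappa_i}\ge\frac1{2\kappa}\sum_i\|K_iy-w_i^*\|^2=\frac\sigma2d^2(y,\cY).
$$
Let $n_i$ be the largest index that is active in the $i$th slice of any of the spaces. Block updates do not increase it. A request sent when $n_i=n$ has an answer supported on the first $n+1$ coordinates. So $n_i$ is at most the number of requests to component $i$, and \eqref{count} applied to $I'$ gives (ii).

The answer to a request sent in slot $t$ can influence new requests only from slot $t+\tau_i+1$ on. After $k$ slots we therefore have $n_i\le k/(\tau_i+1)$. Applying \eqref{count} to the single chain that maximizes $(\tau_i+1)\sqrt{\kappa_i}$ gives (iii).

\textbf{Step 4: item (iv).} Let $f=\frac12\|\cdot\|^2$, choose $i$ with $\tau_i=\tau$, and take $\cE_{1,i}=\cE_{2,j}=\RR^\nu$. Factor $\sigma H_\kappa=CC^\top$ as in Step 2. Let $\cA_jx=a_jL^{-1/2}Cx_i$, and let $g_j$ be the indicator of $-a_jL^{-1/2}\sigma H_\kappa w^*$. Then
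$$
\Delta(y)=\sigma\chi_\kappa\Big(L^{-1/2}\sum_ja_jy_j\Big).
$$
The map $y\mapsto L^{-1/2}\sum_ja_jy_j$ has orthonormal rows, so \eqref{QG} and the bounds on $K$ hold.

Let $n(k)$ be the largest active index at the start of slot $k$, with $n(k)=0$ for $k\le0$. The answers available in slot $k$ are supported on the first $n(k-\tau)$ coordinates. For an uncompensated method this gives $n(k+1)\le\max\{n(k),n(k-\tau)+1\}$. By induction, $n(k)\le\lceil k/(\tau+1)\rceil$, and \eqref{count} yields (iv). \qed

\end{document}
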